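\documentclass{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[top=1in,bottom=1in,left=1.25in,right=1.25in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\eqf}{eqf}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\poly}{poly}

\begin{document}

\title{Beating the Price of Anarchy with Inexact Observations\\ Takes Exponentially Many Toll Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small \paragraph{Abstract.}
How accurate must observations be if tolls for a nonatomic routing game are to be found without knowing its latency functions? Barman, Bhaskar and Swamy obtain optimal tolls from polynomially many very accurate observations of the equilibrium flow and its total latency. We allow the oracle an adversarial relative error $\eta$, both in the total latency and in the equilibrium condition, averaged over users. For every fixed $\eta>0$ and polynomial latencies of any fixed degree, we construct acyclic multicommodity networks with $m$ edges in which $2^{\Omega(m)}$ queries are needed to improve by any constant on the price-of-anarchy bound, which zero tolls already attain. We also determine, up to a logarithmic factor, how much error can be tolerated. Near-optimal tolls can be found with polynomially many queries if $\eta=O(1/\sqrt m)$. They cannot if $\eta=\omega(\sqrt{(\log m)/m})$, even with one commodity, affine latencies and exact flows.}

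\vspace{2em}

\section{Introduction and Preliminaries}

Consider a nonatomic routing game on a directed graph with $m$ edges and latency functions $l=(l_e)$. Each commodity routes its demand along paths from its source to its sink, and $d$ is the total demand. The edge loads of the feasible flows form a polytope $F\subseteq[0,d]^m$. For $f\in F$ we write $l(f)$ for the vector $(l_e(f_e))_e$. The total latency is $\cost(f,l)=f\cdot l(f)$, and its minimum over $F$ is $\opt(l)$. For tolls $\tau\in\mathbb R^m_+$, let
\[
\gap(f,l,\tau)=\max_{h\in F}\ (l(f)+\tau)\cdot(f-h).
\]
This is the total, over all users, of what each could save by switching to a cheapest path. The equilibrium $\eqf(l,\tau)$ is the flow with gap zero. The same definitions apply to nonatomic congestion games, in which paths are replaced by arbitrary nonempty subsets of $m$ resources.

As in~\cite{BBS,BLSS}, the latency functions are \emph{standard degree-$r$ polynomials}. Their degree is at most a constant $r\ge1$, their coefficients are multiples of $1/U$ in $[0,U]$, and their linear coefficients are positive. Equilibrium loads are therefore unique. We also assume $1/U\le d\le U$. An algorithm is given everything except $l$, and may toll every edge.

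Tolls $\tau$ are \emph{$\alpha$-optimal} if $\cost(\eqf(l,\tau),l)\le\alpha\opt(l)$. Zero tolls are always $\rho_r$-optimal, where
\[
\rho_r=\frac1{1-\beta},\qquad \beta=\max_{0\le z\le1}(z-z^{r+1})=r(r+1)^{-(r+1)/r}.
\]
The number $\rho_r$ is the price of anarchy~\cite{Rou}. We have $\rho_1=4/3$ and $\rho_r=\Theta(r/\log r)$.

Barman, Bhaskar and Swamy~\cite{BBS} show that optimal tolls cannot be found from equilibrium flows alone, and give an algorithm with polynomially many queries when the total latency is reported as well. We ask how far the accuracy required of this augmented oracle can be relaxed. For $0<\eta\le1$, an \emph{$\eta$-oracle} answers a query $\tau$ with any feasible flow $g$ and number $c$ such that
\begin{equation}\label{eq:oracle}
\gap(g,l,\tau)\le\eta\cost(g,l)\qquad\text{and}\qquad |c-\cost(g,l)|\le\eta\cost(g,l).
\end{equation}
The first condition says that $g$ is an $\epsilon$-equilibrium in the sense of~\cite[Definition~3.3]{BLSS}, with $\epsilon$ equal to $\eta$ times the average latency.

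We prove three lower bounds on the number of queries needed to find $\alpha$-optimal tolls. Throughout, hidden constants depend only on $r$ and $\alpha$.

\begin{center}
\begin{tabular}{lllll}
 & Games & Error in & Target & Queries\\ \hline
Theorem~\ref{thm:main} & acyclic multicommodity networks & flow and latency & $\alpha<\rho_r$ & $2^{\Omega(\eta^{15}m)}$\\
Theorem~\ref{thm:affine} & affine single-commodity networks & latency only & $\alpha<4/3$ & $2^{\Omega(\eta^{2}m)}$\\
Theorem~\ref{thm:congestion} & congestion games & flow only & $\alpha<\rho_r$ & $2^{\Omega(\eta^{2}m)}$
\end{tabular}
\end{center}

\noindent Theorem~\ref{thm:main} is the main result. At any fixed accuracy, subexponentially many queries give no better worst-case guarantee than charging no tolls. In each row the range of $\alpha$ is the best possible.

Conversely, for every $\alpha>1$ and every $\eta$ below a suitable constant, $m^{O(1+\eta^2m)}\log^2(mU)$ queries suffice (Theorem~\ref{thm:upper}). So the exponents in the last two rows are tight up to a factor of $\log m$ once $\eta^2m\ge1$. This upper bound counts queries only, and we make no claim about running time. For networks with $r\ge2$, we do not know the best power of $\eta$ in Theorem~\ref{thm:main}. Nor do we know whether Theorem~\ref{thm:congestion} holds for networks.

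The query model is due to Bhaskar, Ligett, Schulman and Swamy~\cite{BLSS}. To our knowledge, the only earlier lower bounds for tolls in it are their $\Omega(m)$ bound for inducing a target flow and the flow-only example of~\cite{BBS}. The algorithm of~\cite{BBS} asks for errors that are inverse polynomial in both the size of the network and $U$. Roth, Ullman and Wu~\cite{RUW} independently gave a similar algorithm. It tolerates some adversarial noise, through a subroutine whose values must be accurate to within the target error divided by the dimension.

Exponential lower bounds for erroneous \emph{value} oracles are known for convex functions~\cite{SV,LR} and for functions that are linear in known features~\cite{DKWY,LSW}. We borrow their method of giving answers that do not depend on the instance. Their bounds do not apply here, because our oracle also returns a flow, which carries information about the latencies of all paths at once. The main task is to hide the game from this feedback too. Other borrowed ideas are credited where they are used.

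\section{Computing Tolls from Inexact Observations}

We say that $\alpha$-optimal tolls \emph{need $2^{\Omega(x)}$ queries} in a class of games if the following holds for all $m$ and $\eta$. For every randomized algorithm that makes at most $q$ queries, there is a game in the class, with at most $m$ edges and $U\le\poly(m/\eta)$, and an $\eta$-oracle for it, on which the algorithm succeeds with probability at most $3(q+1)\exp(-\Omega(x))$. The statement is vacuous for bounded $x$, so below we may assume that $m$ is large enough for one copy of each construction.

Each lower bound uses random latency functions $l$ on a fixed network, and a \emph{decoy}: an answer $(g(\tau),c(\tau))$ for each $\tau$ that does not depend on $l$. Call $\tau$ \emph{useless} for $l$ if the decoy satisfies~\eqref{eq:oracle} and $\tau$ is not $\alpha$-optimal.

\begin{lemma}\label{lem:decoy}
Suppose that every fixed $\tau$ is useless with probability at least $1-\pi$. Let the oracle return the decoy whenever it satisfies~\eqref{eq:oracle}, and the exact answer otherwise. Then for every algorithm with at most $q$ queries there is an $l$ on which it succeeds with probability at most $(q+1)\pi$.
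\end{lemma}

\begin{proof}
Fix the algorithm's random bits and run it on the decoy answers. This gives at most $q$ queries and one output, none of which depends on $l$. With probability at least $1-(q+1)\pi$ all of them are useless. In that case the real run is identical, and it fails. Now average over the random bits.
\end{proof}

We will also use $D(g,h):=(l(g)-l(h))\cdot(g-h)$, which is a sum of nonnegative terms, one for each edge. If $h=\eqf(l,\tau)$, then $(l(h)+\tau)\cdot(h-g)\le0$ for every $g\in F$, and so
\begin{equation}\label{eq:mono}
D(g,h)\le\gap(g,l,\tau).
\end{equation}

\subsection{Tolls from observations of approximate flow and approximate total latency}

\begin{theorem}\label{thm:main}
Fix $r\ge1$ and $1\le\alpha<\rho_r$. In acyclic multicommodity networks with standard degree-$r$ latencies, $\alpha$-optimal tolls need $2^{\Omega(\eta^{15}m)}$ queries.
\end{theorem}

We build a layered network in which the traffic in any one layer can be redistributed at will, while every feasible flow is nearly uniform in most layers. One hidden layer contains copies of Pigou's example. As long as that layer is uniformly loaded, it adds the same latency to every path and cannot be seen.

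Fix an integer $Q\ge2$ with $1-1/Q>\alpha(1-\beta+3/Q)$, and let $A=rQ^r$. Choose an integer $L\ge Q$, with $L=\Theta(\eta^{-2})$, so large that $\zeta:=3\sqrt{Q/L}$ satisfies
\begin{equation}\label{eq:L}
2A\zeta\le\eta/2\qquad\text{and}\qquad A\bigl(2\zeta+Q\sqrt{2A\zeta}\bigr)\le1/Q.
\end{equation}

\paragraph*{A block.} Write $[L]=\{0,\dots,L-1\}$ and $Y=\mathbb Z_{L^2}\times\mathbb Z_{L^3}$, and let $v_j=(j,j^2)\in Y$ for $j\in[L]$. For each layer $t\in[L]$ and each $y\in Y$ there is a \emph{site} $(t,y)$. A site consists of $Q$ edges, called \emph{links}, numbered by $\mathbb Z_Q$. All links are vertex-disjoint.

There is a commodity $i=(y,j)$ for each $y\in Y$ and each \emph{direction} $j\in[L]$. It has its own source and sink, demand $Q/L$, and \emph{shifts} $\theta(i,t)\in\mathbb Z_Q$ for $t\in[L]$, to be chosen below. For each $a\in\mathbb Z_Q$ we create a path $P_{i,a}$ that uses link $a+\theta(i,t)$ of site $(t,y+tv_j)$, for $t=0,\dots,L-1$ in turn. We complete this path with $L+1$ new edges: an \emph{entry edge} from the source, $L-1$ \emph{connectors} between consecutive links, and an edge to the sink.

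The block is acyclic. It has $L^6$ commodities, $QL^6$ links, and $QL^6(L+2)\le2QL^7$ edges. Each site is visited by exactly one commodity of each direction, so its $Q$ links carry total load $Q$.

Paths of different commodities share links, and large tolls could force users onto any route obtained by splicing them. The choice of the $v_j$ excludes such routes. Using directions in convex position for this purpose is an idea of Hesse~\cite{Hes}; see also~\cite{CE}.

\begin{lemma}\label{lem:paths}
For any shifts, the paths $P_{i,a}$, $a\in\mathbb Z_Q$, are the only paths from the source of commodity $i$ to its sink.
\end{lemma}

\begin{proof}
Let $i=(y,j)$. Such a path goes from site $(0,y)$ to site $(L-1,y+(L-1)v_j)$ along $L-1$ connectors. Let these belong to commodities with directions $j_1,\dots,j_{L-1}$. Then
\[
\sum_t j_t\equiv(L-1)j \pmod{L^2},\qquad \sum_t j_t^2\equiv(L-1)j^2\pmod{L^3}.
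\]
In each congruence both sides are nonnegative and smaller than the modulus, so they are equal. Hence $\sum_t(j_t-j)^2=0$. The path therefore visits the sites $(t,y+tv_j)$ and uses only connectors of commodity $i$. At most one such connector leaves any link, so the entry edge determines the path.
\end{proof}

\begin{lemma}\label{lem:balance}
The shifts can be chosen so that, for every feasible flow $f$ in the block, the average of $|f_e-1|$ over all links is at most $\zeta$.
\end{lemma}

\begin{proof}
Choose the $L^7$ shifts independently and uniformly. Fix an index $a_i$ for each commodity $i$, and send all of its demand along $P_{i,a_i}$. The load of a link is then $Q/L$ times a binomial variable with parameters $L$ and $1/Q$. It has mean $1$ and variance at most $Q/L$, so the average in question has expectation at most $\sqrt{Q/L}$.

Changing one shift changes two of the $QL^6$ loads by $Q/L$, and so changes the average by at most $2/L^7$. By McDiarmid's inequality, the average exceeds its expectation by $u=2\sqrt{Q/L}$ with probability at most $\exp(-u^2L^7/2)=\exp(-2QL^6)$. There are only $Q^{L^6}$ choices of $(a_i)$, so some shifts work for all of them. By Lemma~\ref{lem:paths}, every feasible flow is a convex combination of these flows, and the average is a convex function of $f$.
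\end{proof}

\paragraph*{The latency functions.} The network consists of $N=\lfloor m/(2QL^7)\rfloor$ disjoint copies of this block. Define background latencies by $l^0_e(x)=Lx/Q^2$ on entry edges and $l^0_e(x)=x/(2LQ^2)$ on all other edges. A path has one entry edge, with load at most $Q/L$, and $2L$ other edges, with loads at most $Q$. Its latency under $l^0$ is therefore always at most $2/Q$.

In each block choose one layer uniformly and independently, and call its sites and links \emph{active}. The true latencies $l$ are obtained from $l^0$ by adding the constant $1$ on link $0$ of each active site, and adding $x^r$ on all other active links. They are standard with $U=2LQ^2m$. Every path contains exactly one active link, and the number of active links is $NQL^5=d$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first bound the optimum. Let $z\in[0,1]$ satisfy $z-z^{r+1}=\beta$. Each commodity has one path whose active link is numbered $0$. Send a fraction $z/Q$ of its demand on each of its other paths, and the rest on this one. Every active link with a nonzero number then has load $z$. The added latencies cost $(Q-1)z^{r+1}+Q-(Q-1)z=Q-(Q-1)\beta$ at each of the $d/Q$ active sites. Including the background latencies,
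\begin{equation}\label{eq:opt}
\opt(l)\le d\,(1-\beta+3/Q).
\end{equation}

Next we compare $l$ with the latencies $l^1$ obtained from $l^0$ by adding $1$ on every active link. This adds exactly $1$ to every path. Hence $l^1$ and $l^0$ have the same equilibria under all tolls, and $\cost(f,l^1)=\cost(f,l^0)+d$. Let
\[
Z(f)=\frac1d\sum_{e\text{ active}}|f_e-1|.
\]
All loads lie in $[0,Q]$, and on this interval $|x^r-1|\le rQ^{r-1}|x-1|$. So for all $f\in F$ and all $\tau$,
\begin{equation}\label{eq:compare}
|\cost(f,l)-\cost(f,l^1)|\le AdZ(f),\qquad \gap(f,l,\tau)\le\gap(f,l^1,\tau)+AdZ(f).
\end{equation}

The decoy is $g=\eqf(l^0,\tau)$ and $c=\cost(g,l^0)+d$. Fix $\tau$. Since $g$ does not depend on the active layers, $Z(g)$ is the average of $N$ independent variables, one for each block. They lie in $[0,2]$, and by Lemma~\ref{lem:balance} each has mean at most $\zeta$. By the Chernoff bound, $Z(g)\le2\zeta$ except with probability
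\[
\exp(-\zeta N/6)=\exp(-\Omega(\eta^{15}m)).
\]
By Lemma~\ref{lem:decoy}, it remains to show that $\tau$ is useless whenever $Z(g)\le2\zeta$.

By~\eqref{eq:compare} and~\eqref{eq:L}, both $\gap(g,l,\tau)$ and $|c-\cost(g,l)|$ are at most $2A\zeta d\le\eta d/2$. Since $c\ge d$, we also have $\cost(g,l)\ge d/2$. So the decoy satisfies~\eqref{eq:oracle}.

Now let $h=\eqf(l,\tau)$. There are $dL$ entry edges, each with slope $L/Q^2$. By~\eqref{eq:mono} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:close}
\sum_{e\text{ entry}}|g_e-h_e|\le\sqrt{dL\cdot\frac{Q^2}{L}\cdot2A\zeta d}=dQ\sqrt{2A\zeta}.
\end{equation}
The loads of the entry edges are the path flows, and each path contains one active link. Hence $Z(h)\le2\zeta+Q\sqrt{2A\zeta}$, and~\eqref{eq:compare} and~\eqref{eq:L} give $\cost(h,l)\ge d(1-1/Q)$. By~\eqref{eq:opt} and the choice of $Q$, the tolls $\tau$ are not $\alpha$-optimal.
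\end{proof}

The bound is not an artifact of how approximate equilibria are defined. By~\eqref{eq:close}, the reported flow differs from the \emph{exact} equilibrium in the routes of only an $O(\sqrt\eta)$ fraction of the users. Marginal path costs under $l^0$ are at most $4/Q$, so by~\eqref{eq:compare} the number $c$ is also within a factor $1\pm O(\sqrt\eta)$ of the total latency at the exact equilibrium. Thus $2^{\Omega(m)}$ queries are also needed if the users play an exact equilibrium, and its path flows and total latency are measured with any fixed relative error in this sense.

\subsection{Tolls from observations of exact flow and approximate total latency}

For affine latencies, the two-link example of~\cite{BBS} lets us keep the flows exact and obtain a sharp dependence on $\eta$.

\begin{theorem}\label{thm:affine}
Fix $1\le\alpha<4/3$. In single-commodity series-parallel networks with standard affine latencies, $\alpha$-optimal tolls need $2^{\Omega(\eta^2m)}$ queries, even if the oracle always returns the exact equilibrium flow.
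\end{theorem}

\begin{proof}
Choose $p\le1/4$, the reciprocal of an integer, with $1-2p>\alpha(3/4+2p)$. One unit of demand passes through $N=\lfloor m/2\rfloor$ stages in series, each consisting of two parallel edges. Independently for each stage $j$, let $\sigma_j=1$ with probability $p$ and $\sigma_j=0$ otherwise. The two latencies in stage $j$ are $(x,0)$ if $\sigma_j=0$ and $(1,x)$ if $\sigma_j=1$. We add $p^2x$ on every edge to make them standard.

Let $x_j$ be the load on the first edge of stage $j$. The two latencies differ by $x_j+p^2(2x_j-1)$ for either value of $\sigma_j$, so $g=\eqf(l,\tau)$ does not depend on $\sigma$. Its total latency is
\[
\cost(g,l)=\sum_j\Bigl(x_j^2+\sigma_j(1-x_j)+p^2\bigl(x_j^2+(1-x_j)^2\bigr)\Bigr).
\]
The decoy is $g$ together with the expectation $c$ of this sum over $\sigma$. Since $x^2+p(1-x)\ge p-p^2/4$, we have $c\ge Np(1-p/4)$.

Fix $\tau$. By Hoeffding's inequality, except with probability $3\exp(-2\eta^2p^4N)$ we have both $|c-\cost(g,l)|\le\eta p^2N$ and $\sum_j\sigma_j\le(p+p^2)N$. In that case $\cost(g,l)\ge Np(1-2p)\ge p^2N$, so the decoy satisfies~\eqref{eq:oracle}. The flow with $x_j=\sigma_j/2$ shows that
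\[
\opt(l)\le\tfrac34\sum_j\sigma_j+p^2N\le Np\,(3/4+2p).
\]
So $\tau$ is useless, and Lemma~\ref{lem:decoy} applies.
\end{proof}

\subsection{Tolls from observations of approximate flow and exact total latency}

In general congestion games, the slack in the equilibrium condition is enough by itself, and we obtain a sharp bound for every degree.

\begin{theorem}\label{thm:congestion}
Fix $r\ge1$ and $1\le\alpha<\rho_r$. In congestion games with one type of user and standard degree-$r$ latencies, $\alpha$-optimal tolls need $2^{\Omega(\eta^2m)}$ queries, even if the oracle always reports the exact total latency of the flow it returns.
\end{theorem}

\begin{proof}
Choose an integer $M\ge3/\eta$, with $M=\Theta(1/\eta)$, such that
\[
1-2/M-r\sqrt{3/M}>\alpha(1-\beta+1/M).
\]
There are $N=\lfloor m/(2M)\rfloor$ stages, each with its own resources $e_1,\dots,e_M$ and $e'_1,\dots,e'_M$. The demand is $1$. A strategy picks an index $a$ in each stage, and there it uses $e'_a$ and all $e_b$ with $b\ne a$. Each stage has an independent, uniformly random index $\sigma$. Resource $e_\sigma$ has latency $x^r$, resource $e'_\sigma$ has latency $1$, and the others have latency $0$. We add $x/M^2$ on every resource.

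In each stage, every strategy uses $M$ resources, including exactly one of $e_\sigma$ and $e'_\sigma$. If $e_\sigma$ has load $z$, the stage therefore costs between $z^{r+1}+1-z$ and $z^{r+1}+1-z+1/M$. In particular, $\opt(l)\le N(1-\beta+1/M)$.

The decoy flow $g$ puts all the demand on one strategy of least total toll, with ties broken by a fixed rule. Its total latency is exactly $c=N(1+1/M)$, whatever the hidden indices are. Fix $\tau$, and say that a stage is \emph{hit} if this strategy picks its hidden index. By the Chernoff bound, at most $2N/M$ stages are hit, except with probability $\exp(-N/(3M))=\exp(-\Omega(\eta^2m))$. Assume that this is so.

In a stage that is not hit, $e_\sigma$ has load $1$ under $g$, so every strategy has latency at least $1$ there. No strategy has a smaller toll than the one in use. Hence
\[
\gap(g,l,\tau)\le N(1+1/M)-N(1-2/M)=3N/M\le\eta\cost(g,l).
\]

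Let $h=\eqf(l,\tau)$, and let $z_j$ be its load on $e_\sigma$ in stage $j$. Summing over the stages that are not hit, \eqref{eq:mono} gives $\sum(1-z_j)^2\le\sum(1-z_j^r)(1-z_j)\le3N/M$, and therefore $\sum(1-z_j)\le N\sqrt{3/M}$. Since $z^{r+1}+1-z\ge1-r(1-z)$,
\[
\cost(h,l)\ge N\bigl(1-2/M-r\sqrt{3/M}\bigr)>\alpha\opt(l).
\]
So $\tau$ is useless, and Lemma~\ref{lem:decoy} applies.
\end{proof}

\subsection{Near-optimal tolls from observations with small error}

We now show that the exponent $\eta^2m$ in the last two theorems cannot be improved by more than a logarithmic factor.

\begin{theorem}\label{thm:upper}
Fix $r\ge1$ and $\alpha>1$. There is a constant $\gamma>0$ such that the following holds for every integer $1\le s\le m$ and every $\eta\le\gamma\sqrt{s/m}$. In any routing or congestion game with standard degree-$r$ latencies, $\alpha$-optimal tolls can be found deterministically with
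\[
\bigl(6(r+1)m/s\bigr)^s\cdot O\bigl(m\log^2(mU)\bigr)
\]
queries to an $\eta$-oracle. In particular, $O(m^2\log^2(mU))$ queries suffice if $\eta\le\gamma/\sqrt m$.
\end{theorem}

We keep the two-level plan of~\cite{BBS,RUW}: first simulate a zero-order oracle for the total latency, and then minimize with it. At our accuracy we may be unable to induce a flow close to a target. We therefore average several answers instead, and convert a good answer into good tolls at the end.

Write $C(f)=\cost(f,l)$, and let $R=(r+1)^2mU^{r+2}$. For any standard latencies and any $f\in F$,
\[
1/R\le C(f)\le R\qquad\text{and}\qquad f_e/U\le l_e(f_e)\le\partial C(f)/\partial f_e\le R.
\]
Let $S\subseteq F$ be the set of flows that are optimal for some choice of standard latencies. This set is finite, it is known to the algorithm, and it contains the true optimum.

\paragraph*{Simulating a zero-order oracle.} The weights in the next proof are an accuracy certificate in the sense of Nemirovski, Onn and Rothblum~\cite{NOR}.

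\begin{lemma}\label{lem:evaluate}
Let $\eta\le1/(16r)$ and $f\in S$. With $O(m\log(R/\eta))$ queries we can find a convex combination $\bar c$ of the reported latencies such that $|\bar c-C(f)|\le16r\eta\,C(f)$.
\end{lemma}

\begin{proof}
Let $\xi=\eta/R$, $T=12R^5/\xi^2$ and $B=[0,T]^m$. Starting from $B$, repeatedly query the centroid $\tau_j$ of the current body, receive $(g_j,c_j)$, and keep the part where $(g_j-f)\cdot(\tau-\tau_j)\ge0$. If $g_j=f$, we simply return $c_j$. Otherwise, by Gr\"unbaum's theorem~\cite{Gru}, a cut through the centroid keeps at most $2/3$ of the volume.

After more than $3m\ln(mRT/\xi)$ steps, every $\tau\in B$ satisfies $\min_j(g_j-f)\cdot(\tau-\tau_j)\le\xi$. If some $\tau$ did not, the copy of $B$ shrunk towards $\tau$ by the factor $\xi/(mRT)$ would survive every cut, and its volume is too large for that. By the minimax theorem there are convex weights $\lambda_j$ with
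\[
\sum_j\lambda_j(g_j-f)\cdot(\tau-\tau_j)\le\xi\qquad\text{for all }\tau\in B.
\]
Let $\bar g$, $\bar c$, $\bar C$ and $\bar D$ be the $\lambda$-weighted averages of $g_j$, $c_j$, $C(g_j)$ and $D(g_j,f)$, and let $\chi=\sum_e(\bar g_e-f_e)_+$. Take $\tau_e=T$ where $\bar g_e>f_e$ and $\tau_e=0$ elsewhere. Adding the inequalities $(l(g_j)+\tau_j)\cdot(g_j-f)\le\eta C(g_j)$ with weights $\lambda_j$, and using $\xi\le\eta\bar C$, we obtain
\begin{equation}\label{eq:cert}
T\chi+l(f)\cdot(\bar g-f)+\bar D\le2\eta\bar C.
\end{equation}
Since $l(f)\cdot(\bar g-f)\ge-R$, this gives $\chi\le3R/T=\xi^2/(4R^4)$.

The flow $f$ is optimal for some standard latencies. Let $w$ be the gradient of their total latency at $f$, so that $w\cdot(\bar g-f)\ge0$ and $f_e/U\le w_e\le R$. Then
\[
\frac1U\sum_e(f_e-\bar g_e)_+^2\le\sum_ew_e(f_e-\bar g_e)_+\le R\chi.
\]
Hence $\|\bar g-f\|_1\le\chi+\sqrt{mUR\chi}\le\xi/R$. It follows that $|l(f)\cdot(\bar g-f)|$ and $|\nabla C(f)\cdot(\bar g-f)|$ are at most $\xi$, and~\eqref{eq:cert} gives $\bar D\le3\eta\bar C$.

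By convexity, and by comparing monomials, every $g\in F$ satisfies
\[
0\le C(g)-C(f)-\nabla C(f)\cdot(g-f)\le(\nabla C(g)-\nabla C(f))\cdot(g-f)\le(r+1)D(g,f).
\]
Averaging over the $g_j$ gives $|\bar C-C(f)|\le(3r+4)\eta\bar C\le7r\eta\bar C$. In particular, $\bar C\le2C(f)$. The lemma follows because $|\bar c-\bar C|\le\eta\bar C$.
\end{proof}

\paragraph*{From a good answer to good tolls.} An approximate equilibrium can be much cheaper than the exact equilibrium under the same tolls. Lowering all tolls slightly repairs this. A similar perturbation is used for approximately incentive-compatible contracts in~\cite{DRT}.

\begin{lemma}\label{lem:shrink}
Let $\eta\le1/3$ and $\gap(g,l,\tau)\le\eta C(g)$. Let $\mu=\eta^{2/3}$ and $h=\eqf(l,(1-\mu)\tau)$. Then $C(h)\le(1+5r^2\eta^{1/3})\,C(g)$.
\end{lemma}

\begin{proof}
Scale the latencies and tolls so that $C(g)=1$, and put $u=\tau\cdot(g-h)$. The two equilibrium conditions give
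\[
l(g)\cdot(g-h)+u\le\eta\qquad\text{and}\qquad l(h)\cdot(h-g)\le(1-\mu)u.
\]
Their sum is $D(g,h)+\mu u\le\eta$, so $u\le\eta^{1/3}$. The potential $\Phi(f)=\sum_e\int_0^{f_e}l_e(x)\,dx$ is convex and satisfies $0\le\Phi\le C\le(r+1)\Phi$. Therefore
\[
-1\le\Phi(h)-\Phi(g)\le(1-\mu)u\le\eta^{1/3}.
\]
As $\mu\le1/2$, we get $u\ge-2$, and hence $D(g,h)\le3\mu$. We also get $C(h)\le2(r+1)$.

Write $l_e(x)=\sum_ja_{e,j}x^j$. Then $\Psi:=C-\Phi$ equals $\sum_e\sum_{j\ge1}\frac{j}{j+1}a_{e,j}f_e^{j+1}$. For $y\ge x\ge0$ and $j\ge1$ we have $y^{j+1}-x^{j+1}\le(j+1)y^j(y-x)$ and $y^{j-1}(y-x)^2\le(y^j-x^j)(y-x)$. By the Cauchy--Schwarz inequality,
\[
\Psi(h)-\Psi(g)\le r\sum_{e:\,h_e>g_e}\ \sum_{j\ge1}a_{e,j}h_e^j(h_e-g_e)\le r\sqrt{C(h)D(g,h)}\le4r^2\eta^{1/3}.
\]
Adding the bounds for $\Phi$ and $\Psi$ proves the lemma.
\end{proof}

\paragraph*{Optimization with the simulated oracle.} The outer level is an elimination procedure like that of~\cite{LSW}. It uses the following result of Barvinok, together with his device of applying it to tensor powers.

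\begin{lemma}[{\cite[Lemma 3.1]{Bar}}]\label{lem:barvinok}
Every compact set $W\subset\mathbb R^n$ has a subset $X$ of at most $4n$ points such that $\max_W|\ell|\le3\sqrt n\,\max_X|\ell|$ for every linear function $\ell$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We may assume that $\eta=\gamma\sqrt{s/m}$, since increasing $\eta$ only weakens the oracle. Let $V$ be the span of the $(r+1)m$ functions $f\mapsto f_e^{j+1}$, $0\le j\le r$. It contains $C$. The $s$th powers of the functions in $V$ lie in a space of dimension at most
\[
\binom{(r+1)m+s-1}{s}\le n:=\bigl(6(r+1)m/s\bigr)^s.
\]
Use a basis of this space as coordinates, apply Lemma~\ref{lem:barvinok}, and take $s$th roots. We find that every $S'\subseteq S$ has a subset $X$ of at most $4n$ flows with
\begin{equation}\label{eq:norming}
\max_{S'}|v|\le\Lambda\max_X|v|\quad\text{for all }v\in V,\qquad\text{where }\Lambda=3\sqrt{6(r+1)m/s}.
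\end{equation}
Let $\delta=16r\eta$ and $\kappa=16\delta\Lambda$. Each of $\eta$, $\delta$ and $\kappa$ is at most $\gamma$ times a function of $r$. We take $\gamma$ so small that $\delta\le1/3$ and $\kappa\le1/2$.

Start with $S_0=S$. In round $t$, choose $X\subseteq S_t$ as in~\eqref{eq:norming}, and obtain an estimate $\bar c(f)$ for each $f\in X$ from Lemma~\ref{lem:evaluate}. Put $b=\max_X\bar c/(1-\delta)$, so that $\max_XC\le b\le2\max_XC$. Choose any $\hat C\in V$ with $|\hat C-\bar c|\le\delta b$ on $X$. One exists, since $C$ qualifies. By~\eqref{eq:norming}, $|\hat C-C|\le2\delta\Lambda b$ on all of $S_t$. Let
\[
S_{t+1}=\Bigl\{f\in S_t:\ \hat C(f)\le\min_{S_t}\hat C+4\delta\Lambda b\Bigr\}.
\]
The true optimum is never discarded, and
\[
\max_{S_{t+1}}C\le\opt(l)+8\delta\Lambda b\le\opt(l)+\kappa\max_{S_t}C.
\]
So after $1+\lceil2\log_2R\rceil$ rounds, every remaining flow $f$ has $C(f)\le(1+3\kappa)\opt(l)$.

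Apply Lemma~\ref{lem:evaluate} once more, to any remaining $f$. Among the queries it makes, let $\tau$ be one with the least reported latency, and let $(g,c)$ be the answer. Then $(1-\eta)C(g)\le c\le\bar c\le(1+\delta)C(f)$. We output $(1-\eta^{2/3})\tau$. By Lemma~\ref{lem:shrink}, the equilibrium under these tolls has total latency at most
\[
(1+5r^2\eta^{1/3})\,\frac{1+\delta}{1-\eta}\,(1+3\kappa)\opt(l),
\]
which is at most $\alpha\opt(l)$ if $\gamma$ is small enough. We used Lemma~\ref{lem:evaluate} $O(n\log R)$ times, with $O(m\log(mU))$ queries each time.
\end{proof}

\end{document}
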